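\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Mean first exit times of contracting Brownian and fractional dynamics:\\ a Kramers formula uniform in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equation $\dd X_t=b(X_t)\,\dd t+\sigma\,\dd B_t$, with $B$ a $d$-dimensional fractional Brownian motion of Hurst index $H\in(0,1)$, models a particle in a force field under white or correlated noise. This paper determines its mean first exit time (MFET) from a bounded domain $D$ when exits are rare. We assume that $b$ is Lipschitz and uniformly contracting, with bounded condition number, and that $D$ satisfies a two-sided ball condition at a scale comparable to its outer radius. The drift need not be linear or a gradient.

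Let $F(y)$ be the stationary probability of lying farther than $y$ from $D$. We prove that, as $F(0)\to0$, the exit time of the stationary solution is asymptotically exponential, and its inverse mean is equivalent to a constant times $\sigma^{1/H}$ times a difference quotient of $F$ of order $1/H$. The constant depends only on $H$. The convergence is uniform in the dimension, the noise level, the drift and the domain. In particular, the drift affects this MFET only through the stationary law.

We also treat fixed initial points, provided that relaxation is faster than escape. For the isotropic fractional Ornstein--Uhlenbeck process started at the origin, this gives the critical radius for trapping as $d\to\infty$, and the exact asymptotics of the MFET beyond it.
\end{abstract}

\section{Introduction}

A particle in a force field $b:\R^d\to\R^d$, perturbed by Gaussian noise, is commonly described by
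\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\,\dd t+\sigma\,\dd B_t .
\end{equation}
Here $\sigma>0$, and the coordinates of $B$ are independent fractional Brownian motions with $\E(B^i_t)^2=|t|^{2H}$. For $H=1/2$ and $b(x)=-\theta x$, this is the Ornstein--Uhlenbeck process (OUP). For $H\ne1/2$ the solution is not Markovian. In optimization, Eq.~\eqref{eq:sde} models gradient descent with independent or correlated perturbations \citep{lucchi}. The exit time from a neighborhood of a minimum then measures how long the method stays trapped, and $d$ is very large.

\citet{kersting} proved that, as $d\to\infty$, the drift of the OUP has no effect on its mean first exit time (MFET) from a ball of fixed radius. Such a ball does not trap the process, whose stationary norm is of order $\sqrt d$. We study the domains that do trap it, and ask what the MFET depends on. The exact formula of \citet{kersting} needs spherical symmetry and the Markov property. Classical escape theory \citep{kramers,fw} needs $\sigma\to0$. We need none of these.

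Fix $H\in(0,1)$ and $\kappa\ge1$. A \emph{system} consists of $d\in\mathbb N$, numbers $\theta,\sigma,L>0$, a drift $b$ and a domain $D$ with the following properties.
\begin{enumerate}
\item[(A1)] The drift is $\kappa\theta$-Lipschitz and $b(0)=0$. For every continuous $w$ with $w_0=0$, any two solutions of $x_t=x_0+\int_0^tb(x_s)\,\dd s+w_t$ satisfy $|x_t-x'_t|\le\kappa e^{-\theta t}|x_0-x_0'|$ for $t\ge0$.
\item[(A2)] The set $D$ is a nonempty open subset of the ball $B_L(0)$. Each point of $\partial D$ lies on the boundary of two open balls of radius $L/\kappa$, one inside $D$ and one outside $\overline D$.
\end{enumerate}
The contraction in (A1) holds if $\langle b(x)-b(y),x-y\rangle\le-\theta|x-y|^2$. An example is $b=-\nabla V$ with $\theta I\le\nabla^2V\le\kappa\theta I$ and minimum at $0$.

Under (A1), Eq.~\eqref{eq:sde} has a stationary solution $(X_t)_{t\in\R}$, obtained by starting at time $-\infty$. Let $\mu$ be the law of $X_0$, and put
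\[
\tau=\inf\{t\ge0:X_t\notin D\},\qquad F(y)=\mu\{x:\operatorname{dist}(x,D)>y\},\qquad p=F(0),\qquad r=\sqrt{\log(1/p)} .
\]
Our only small parameter is $p$. It may be small because the noise is weak, because the dimension is large, or both. For a bounded function $u$ on $[0,\infty)$, let
\[
\Delta_hu=h^{-1/H}\sum_{k\ge0}(-1)^k\binom{1/H}{k}u(kh).
\]
This is the Gr\"unwald--Letnikov quotient for $(-\dd/\dd y)^{1/H}u(0)$. For $H=1/2$ it is the usual second difference quotient. We will show that $\E\tau\sim1/\Lambda$ as $p\to0$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\mathcal H_{2H}\Big(\frac{\sigma^2}{2}\Big)^{1/(2H)}\Delta_hF,\qquad h=\frac{\sigma\theta^{-H}}{r\log r}.
\end{equation}
Here $\mathcal H_{2H}=\lim_{T\to\infty}T^{-1}\E\exp\max_{t\in[0,T]}(\sqrt2B^1_t-t^{2H})$ is Pickands' constant. The limit exists in $(0,\infty)$, and $\mathcal H_1=1$ \citep{pickands,piterbarg}.

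Sharp results of this kind are known in two settings. The first is small Brownian noise in fixed dimension. There, \citet{day} proved the exponential law, and the prefactors predicted by \citet{ms} and \citet{br} were established by \citet{nectoux} for gradient drifts and by \citet{lmn} for non-Gibbsian ones. The second is the theory of high excursions of Gaussian processes and of their norms in fixed dimension \citep{pickands,piterbarg}, which concerns linear drifts. For escape under correlated noise in physics, see \citet{sliusarenko} and \citet{barbier}. For the fractional OUP in dimension $d$, \citet{lucchi} bound the expected supremum, with upper and lower bounds that differ by a power of $d$. Remark~\ref{rmk:prior} gives a closer comparison.

\paragraph{Contributions} Under (A1) and (A2), with $H$ and $\kappa$ fixed, we
\begin{enumerate}
\item[(i)] prove that $\Lambda\tau$ is asymptotically a standard exponential variable and that $\Lambda\,\E\tau\to1$ as $p\to0$, uniformly over all systems, and treat fixed initial points when relaxation is faster than escape (Theorem~\ref{thm:main}),
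\item[(ii)] deduce an explicit dimension-uniform formula for Brownian Langevin dynamics in a ball (Corollary~\ref{cor:langevin}), and
\item[(iii)] find the critical radius for the isotropic fractional OUP started at the origin as $d\to\infty$, and the MFET beyond that radius (Corollary~\ref{cor:fou}).
\end{enumerate}

\subsection{Structure of paper}

Section~\ref{sec:distance} introduces the signed distance of $X_t$ to the boundary and bounds its tails. Section~\ref{sec:local} computes the probability of an exit within a very short time. Section~\ref{sec:main} states and proves the main theorem and its corollaries. Section~\ref{sec:discussion} discusses the formula and its limits, and Section~\ref{sec:conclusion} concludes.

\section{The boundary-distance process}\label{sec:distance}

In all proofs we take $\theta=\sigma=1$, which is achieved by passing to $\sigma^{-1}\theta^HX_{t/\theta}$. Positive constants $c,C$ depend only on $H$ and $\kappa$ unless we say otherwise, and $r$ is large. We write $\|\cdot\|_q$ for the $L^q(\Pb)$ norm and $\|\cdot\|_*$ for the case $q=r^2$. Since $p=e^{-r^2}$, Markov's inequality gives
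\begin{equation}\label{eq:markov}
\Pb(|\Xi|>e^k\|\Xi\|_*)\le p^k .
\end{equation}

\paragraph{Gaussian tools} Let $W$ be an $\R^d$-valued white noise on $\R$, and let $\HH=L^2(\R;\R^d)$. A function of $W$ is \emph{$l$-Lipschitz along} a closed subspace $\mathfrak V\subset\HH$ if adding $k\in\mathfrak V$ to the noise changes it by at most $l\|k\|$. We omit $\mathfrak V$ when it equals $\HH$. Let $\Xi$ be a real Lipschitz function, $\MD\Xi$ its Malliavin derivative, $\Pi$ the projection on $\mathfrak V$, and $\G$ the $\sigma$-field of the noise in $\mathfrak V^\perp$. We use three standard facts \citep{pisier,ledoux,nualart}.
\begin{enumerate}
\item[(G1)] For $q\ge2$, $\ \E\big[|\Xi-\E[\Xi|\G]|^q\,\big|\,\G\big]\le(Cq)^{q/2}\,\E\big[\|\Pi\MD\Xi\|^q\,\big|\,\G\big]$.
\item[(G2)] If $\Xi$ is $l$-Lipschitz along $\mathfrak V$, then $\Pb(|\Xi-\E[\Xi|\G]|>u\mid\G)\le2e^{-u^2/(2l^2)}$.
\item[(G3)] If $\Xi$ is $l$-Lipschitz and $\Pb(\Xi>0)=\bar\Phi(z)$ with $z\ge0$, then $\Pb(\Xi>u)\le\bar\Phi(z+u/l)\le\bar\Phi(z)e^{-zu/l}$ for $u\ge0$. Here $\bar\Phi$ is the standard normal tail.
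\end{enumerate}
We also use dyadic chaining: a continuous process on $[0,T]$ satisfies
\begin{equation}\label{eq:chain}
\Big\|\max_{s\le T}|\Xi_s-\Xi_0|\Big\|_q\le\sum_{k\ge0}2^{k/q}\sup_{|s-u|\le T2^{-k}}\|\Xi_s-\Xi_u\|_q .
\end{equation}

\paragraph{The stationary solution} Represent $B$ as the Mandelbrot--Van Ness moving average of $W$. The stationary fractional OUP $Z_t=\int_{-\infty}^te^{-(t-s)}\dd B_s$ then equals $\int g(t-u)W(\dd u)$, where $g$ vanishes on $(-\infty,0)$ and
\[
g(u)=\mathrm{const}\cdot\int_0^\infty e^{-s}\big(u_+^{H-1/2}-(u-s)_+^{H-1/2}\big)\dd s .
\]
Thus $g\in L^2$, and $|g(u)|\le Cu^{H-3/2}$ for $u\ge1$. Each coordinate of $Z$ has spectral density $a_H|\xi|^{1-2H}/(1+\xi^2)$, which is a multiple of $|\hat g(\xi)|^2$. The constant is fixed by $a_H\int|e^{i\xi}-1|^2|\xi|^{-1-2H}\dd\xi=1$. Let $\HH_\omega$ consist of the $k\in\HH$ whose Fourier transform vanishes on $[-\omega,\omega]$, and let $\Pi_\omega$ be the projection on it.

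\begin{lemma}\label{lem:sens}
Eq.~\eqref{eq:sde} has a stationary solution $X=Z+U$ with $\dot U=b(X)+Z$, where $U_t$ is a function of $(Z_s)_{s\le t}$. If the path $Z$ is replaced by a continuous path $Z'$ of polynomial growth, then
\begin{equation}\label{eq:response}
|U_t-U'_t|\le C\int_{-\infty}^te^{-(t-s)}|Z_s-Z_s'|\,\dd s .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $X_t$ is $C$-Lipschitz, and $X_t-X_s$ is $C|t-s|^H$-Lipschitz for $|t-s|\le1$.
\item[(b)] Along $\HH_\omega$, both $Z_t$ and $X_t$ are $C\omega^{-H}$-Lipschitz, and $U_t$ is $C\omega^{-H-1/2}$-Lipschitz.
\item[(c)] Along functions supported in $(-\infty,t-M]$, with $M\ge1$, $X_t$ is $CM^{H-1}$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be continuous with polynomial growth. By (A1), the flow $\Phi_{t,s}$ of $\dot u=b(z+u)+z$ is $\kappa e^{-(t-s)}$-Lipschitz. A solution $u'$ for another path $z'$ solves this equation up to an error of at most $(1+\kappa)|z-z'|$. Differentiating the locally Lipschitz map $v\mapsto\Phi_{t,v}(u'_v)$ gives
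\[
|u'_t-\Phi_{t,s}(u'_s)|\le C\int_s^te^{-(t-v)}|z_v-z'_v|\,\dd v .
\]
The case $z'=u'=0$ shows that $|\Phi_{t,s}(0)|$ is bounded by a polynomial in $|t|$, uniformly in $s$. By contraction, $\Phi_{t,s}(0)$ converges as $s\to-\infty$ to the unique solution of polynomial growth. For $z=Z$ this solution is $U$, and the display yields Eq.~\eqref{eq:response}.

Adding $k$ to the noise adds $g*k$ to $Z$. Let $\|k\|=1$. By Cauchy--Schwarz, $|g*k|\le C$ and $|g*k(t)-g*k(s)|\le|t-s|^H$. If $k\in\HH_\omega$, Plancherel's theorem gives $|g*k|\le C\omega^{-H}$ and $\|g*k\|_{L^2}\le C\omega^{-H-1/2}$. If $k$ is supported in $(-\infty,0]$, then $|g*k(t)|\le C(1+t_+)^{H-1}$. Inserting these bounds into Eq.~\eqref{eq:response} and into $\dot U=b(X)+Z$ proves (a)--(c).
\end{proof}

Let $\ell=L/\kappa$, and let $s_D$ be the signed distance to $\partial D$, negative in $D$. By (A2), the unit normal of $\partial D$ is $1/\ell$-Lipschitz. On $\{|s_D|\le\ell/2\}$, the projection on $\partial D$ is $2$-Lipschitz and $\nabla s_D$ is the normal at the projected point \citep[Theorem 4.8]{federer}. Fix a smooth nondecreasing $1$-Lipschitz function $f_0$ that is the identity on $[-\frac14,\frac14]$ and has derivative supported in $(-\frac12,\frac12)$. Then $f=\ell f_0(s_D/\ell)$ is bounded and $1$-Lipschitz, and $\nabla f$ is $C/L$-Lipschitz on $\R^d$. We define
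\[
\eps=r^{-1/H},\qquad Y_s=rf(X_{\eps s}),\qquad \n_t=\nabla f(X_t),\qquad \nu=\Pb/p .
\]
The stationary process $Y$ plays the role of the radial process, and $\tau=\eps\inf\{s\ge0:Y_s\ge0\}$. The next lemma removes the dimension from the problem.

\begin{lemma}\label{lem:normal}
We have $p>0$ and $L\ge c(\sqrt d+r)$. Hence there is $c_0>0$ such that $Y_s=rs_D(X_{\eps s})$ and $|\n_{\eps s}|=1$ whenever $|Y_s|\le c_0r^2$. For $0\le t\le1$ and $0\le s\le1/\eps$,
\begin{equation}\label{eq:incr}
\|\n_t-\n_0\|_*\le Ct^H,\qquad \|\MD(Y_s-Y_0)\|_*\le Cs^H,\qquad \|Y_s-Y_0\|_*\le Crs^H .
\end{equation}
\end{lemma}

\begin{proof}
For $q\ge2$, a standard Gaussian vector in $\R^d$ has $L^q$ norm comparable to $\sqrt d+\sqrt q$. Eq.~\eqref{eq:response} with $Z'=0$ and the equation for $U$ therefore give
\[
\|X_0\|_q\le C(\sqrt d+\sqrt q),\qquad \|X_t-X_0\|_q\le Ct^H(\sqrt d+\sqrt q).
\]
From $B_1=X_1-X_0-\int_0^1b(X_s)\dd s$ we also get $\|X_0\|_q\ge c(\sqrt d+\sqrt q)$. Since $D\subset B_L(0)$,
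\[
\|X_0\|_q\le L+p^{1/(2q)}\|X_0\|_{2q}.
\]
Letting $q\to\infty$ excludes $p=0$. Taking $q$ to be a small multiple of $r^2$ gives the bound on $L$.

The first bound in Eq.~\eqref{eq:incr} now follows from $|\n_t-\n_0|\le C|X_t-X_0|/L$. By the chain rule and Lemma~\ref{lem:sens}(a),
$\|\MD(Y_s-Y_0)\|\le Cr\big((\eps s)^H+|\n_{\eps s}-\n_0|\big)$.
As $r\eps^H=1$, this gives the second bound. The third follows from (G1), because $Y_s-Y_0$ is centered.
\end{proof}

\begin{lemma}\label{lem:tails}
For $y,s\ge0$ and every fixed $a\in\R$,
\begin{gather}
\nu(Y_0>y)\le e^{-cy},\qquad \nu(Y_0>-y)\le2e^{Cy},\label{eq:tails}\\
\nu(Y_0>a,\ Y_s>a)\le C_a\big(e^{-cs^{2H}}+e^{-cr^2}\big).\label{eq:two}
\end{gather}
\end{lemma}

\begin{proof}
The first bound is (G3), since $Y_0$ is $Cr$-Lipschitz and $\bar\Phi^{-1}(p)\sim\sqrt2\,r$. For the others, we push the particle outward along the normal.

By Eqs.~\eqref{eq:markov} and \eqref{eq:incr}, there is a small constant $t_0$ such that $\Pb(|\n_t-\n_0|>1/4)\le p^3$ for $t\le t_0$. Put $s_0=t_0/\eps$, so that $s_0^{2H}=t_0^{2H}r^2$. Let $0<s\le s_0$ and $t=\eps s$, and let $|a|$ and $y$ lie in $[0,c_1r^2]$ for a small constant $c_1$. We claim that every $E\in\sigma(Z_u:u\le0)$ and every $\vartheta\in(0,1)$ satisfy
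\begin{equation}\label{eq:push}
\Pb(E,\,Y_s>a)\le\Pb(Y_0>a+y)^{1-\vartheta}\,\Pb(E)^\vartheta\exp\Big(\frac{Cy^2}{\vartheta s^{2H}}\Big)+p^3 .
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ supported in $(0,2)$ with $\chi(1)=1$. Dividing by $\hat g$ on the Fourier side, we find $k\in L^2(\R)$ with $g*k=\chi(\cdot/t)$ and $\|k\|\le Ct^{-H}$. The standard Gaussian vector $\zeta=\|k\|^{-1}\int k\,\dd W$ is independent of $Z^\perp=Z-\chi(\cdot/t)\zeta/\|k\|$. Since $Z^\perp=Z$ on $(-\infty,0]$, both $E$ and $\n_0$ are determined by $Z^\perp$.

Now add $2(y/r)\|k\|\n_0$ to $\zeta$. This vector has squared length at most $Cy^2/s^{2H}$. The shift adds $2(y/r)\chi(\cdot/t)\n_0$ to $Z$. By Eq.~\eqref{eq:response}, it adds $2(y/r)\n_0+O(ty/r)$ to $X_t$. So the new value $Y'_s$ obeys
\[
|Y'_s-Y_s|\le Cy,\qquad Y_s'\ge Y_s+2y\big(\n_t\cdot\n_0-Ct-Cy/r^2\big).
\]
Suppose that $Y_s>a$ and $|\n_t-\n_0|\le1/4$. If $Y_s>c_0r^2$, the first bound gives $Y'_s>a+y$. Otherwise $|\n_t|=1$ and $\n_t\cdot\n_0\ge3/4$, and the second bound gives the same conclusion for small $t_0$ and $c_1$. Hence the left side of Eq.~\eqref{eq:push} is at most $\Pb(E,Y'_s>a+y)+p^3$. Given $Z^\perp$, the Gaussian density $\mathcal L$ of the shift satisfies $\E[\mathcal L^{1/\vartheta}|Z^\perp]^\vartheta\le\exp(Cy^2/(\vartheta s^{2H}))$. H\"older's inequality applied to $\E[\mathbf 1_{\{Y_s>a+y\}}\cdot\mathbf 1_E\mathcal L]$ proves Eq.~\eqref{eq:push}.

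Take $E$ to be the sure event, $s=s_0$, $a=-y$ and $\vartheta=y/r^2$. This gives the second bound in Eq.~\eqref{eq:tails} for $y\le c_1r^2$. For larger $y$ it follows from $\nu\le e^{r^2}$.

For Eq.~\eqref{eq:two}, let $s'=\min(s,s_0)$. Apply Eq.~\eqref{eq:push} at time $s'$, with $E=\{Y_{s'-s}>a\}$, $\vartheta=1/2$ and $y=c_2(s')^{2H}$. By stationarity and Eq.~\eqref{eq:tails}, the left side of Eq.~\eqref{eq:two} is at most $C_a\exp(-cy/2+2Cc_2y)+p^2$. It remains to choose $c_2$ small.
\end{proof}

\section{The local Pickands formula}\label{sec:local}

We split the noise at the frequency $\omega=1/(K\eps)$. The integer $K\ge1$ is fixed while $r\to\infty$, and is sent to infinity afterwards. Let $\G$ be generated by the noise in $\HH_\omega^\perp$, and let $Z^{\rm hi}=Z-\E[Z|\G]$. Put $\bar\n=\E[\n_0|\G]$ and $\e=\bar\n/|\bar\n|$, with $\e$ a fixed unit vector if $\bar\n=0$. We write
\[
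Y_s=S_s+G_s+R_s,\qquad S_s=\E[Y_s|\G],\qquad G_s=r\,\e\cdot Z^{\rm hi}_{\eps s}.
\]
The process $S$ is stationary. It is continuous because $Y$ is bounded and continuous. By isotropy of $Z^{\rm hi}$, the process $G$ is independent of $\G$. It is centered, stationary and Gaussian, with spectral density
\begin{equation}\label{eq:spec}
a_H\frac{|\xi|^{1-2H}}{\eps^2+\xi^2}\,\mathbf 1_{\{|\xi|>1/K\}} .
\end{equation}
We show that $R$ is negligible and that $S$ is nearly constant. Both statements must hold under $\nu$, that is, relative to the small probability $p$.

\begin{lemma}\label{lem:linear}
There is $\gamma=\gamma(H)>0$ such that the following holds for fixed $K,T$ and large $r$. Outside an event of $\nu$-measure $O(e^{-cr})$, either $\max_{[0,T]}|R|\le r^{-\gamma}$, or both $Y$ and $S+G$ stay below $-r$ on $[0,T]$.
\end{lemma}

\begin{proof}
In this proof, constants may also depend on $K$ and $T$.

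\emph{First step: localization.} By (G1) and Lemma~\ref{lem:sens}(b), $\|Y_0-S_0\|_*\le Cr$. By Eqs.~\eqref{eq:incr} and \eqref{eq:chain}, the maxima of $|Y-S_0|$ and $|S+G-S_0|$ over $[0,T]$ have $\|\cdot\|_*$ norm at most $Cr$. Outside an event of probability $2p^2$, both maxima are thus at most $C_1r$, with $C_1\ge1$. Off this event, $S_0<-2C_1r$ implies the second alternative. Likewise $S_0>2C_1r$ implies $Y_0>r$, which has $\nu$-measure at most $e^{-cr}$. It therefore suffices to work on
\[
E=\{|S_0|\le2C_1r\}\in\G,\qquad \Pb(E)\le\Pb(Y_0\ge-3C_1r)+2p^2\le pe^{Cr}.
\]

\emph{Second step: the normal.} Resample $Z^{\rm hi}$ independently and use Eq.~\eqref{eq:response}. This gives
\[
\|\n_0-\bar\n\|_*\le C\omega^{-H}(\sqrt d+r)/L\le C/r .
\]
Next, $|\e-\bar\n|=1-|\bar\n|\le|\n_0-\bar\n|+\mathbf 1_{\{|Y_0|>c_0r^2\}}$. On $E$, the indicator is at most $C|Y_0-S_0|/r^2$. With Eq.~\eqref{eq:incr} we obtain $\|\mathbf 1_E(\n_{\eps s}-\e)\|_*\le C/r$ for $s\in[0,T]$.

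\emph{Third step: the remainder.} Given $\G$, the variable $R_s$ is centered, and $\e$ and $S_s$ are constants. We differentiate only in the remaining noise. The chain rule and Lemma~\ref{lem:sens}(b) give
\[
\|\Pi_\omega\MD R_s\|\le Cr\big(\omega^{-H}|\n_{\eps s}-\e|+\omega^{-H-1/2}\big).
\]
Hence $\|\mathbf 1_E\Pi_\omega\MD R_s\|_*\le Cr^{-\alpha}$, where $\alpha=\min(1,1/(2H))>1/2$. By Eq.~\eqref{eq:incr}, we also have $\|\Pi_\omega\MD(R_s-R_u)\|_*\le C|s-u|^H$. Apply (G1) with $q=r$, and then H\"older's inequality. Since $\Pb(E)^{1/r-1/r^2}\le Cp^{1/r}$, we get
\[
\|\mathbf 1_ER_0\|_r\le Cp^{1/r}r^{1/2-\alpha},\qquad
\|\mathbf 1_E(R_s-R_u)\|_r\le Cp^{1/r}r^{1/2}\min\big(r^{-\alpha},|s-u|^H\big).
\]
By Eq.~\eqref{eq:chain}, $\|\mathbf 1_E\max|R|\|_r\le Cp^{1/r}r^{-2\gamma}\log r$, where $2\gamma=\alpha-1/2$. Markov's inequality yields
$\nu(E,\max|R|>r^{-\gamma})\le(Cr^{-\gamma}\log r)^r\le e^{-r}$.
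\end{proof}

The next lemma is the main step. Time translation acts on the Gaussian noise as a rotation, and this lets us control the motion of $S$ by first derivatives alone.

\begin{lemma}\label{lem:freeze}
Fix $\eta,T>0$. There is $C$, independent of $K,\eta,T$, such that for all $a\in\R$
\[
\nu\Big(\min_{[0,T]}S\le a,\ \max_{[0,T]}S\ge a+\eta\Big)\le\delta_K\big(\nu(S_0>a)+p\big),\qquad \delta_K=C\eta^{-2}T^{1+H}K^{H-1}.
\]
\end{lemma}

\begin{proof}
On $\HH_\omega^\perp$, the translation group has the bounded skew-adjoint generator $A=-\dd/\dd u$. Let $\Theta,\Xi$ be $\G$-measurable elements of the Malliavin--Sobolev space $\mathbb D^{1,2}$, and let $\Xi_t$ be the shift of $\Xi$ by time $t$. Then
\begin{equation}\label{eq:rotation}
\E[\Theta(\Xi_t-\Xi_0)]=\int_0^t\E\langle\MD\Theta,A\MD\Xi_u\rangle\,\dd u .
\end{equation}
Indeed, for a smooth cylindrical $\Xi=\phi(W(k_1),\dots,W(k_n))$, the time derivative at $0$ is $\sum_i\partial_i\phi\,W(Ak_i)$. By Gaussian integration by parts, its expectation against $\Theta$ is
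\[
\E\langle\MD\Theta,A\MD\Xi\rangle+\sum_{i,j}\E[\Theta\,\partial_{ij}\phi]\langle k_j,Ak_i\rangle .
\]
The double sum vanishes since $A$ is skew. The same computation applies to each $\Xi_u$. The general case follows by density, as $A$ is bounded.

By Lemma~\ref{lem:sens}(b), $\|\Pi_\xi\MD S_u\|\le Cr\xi^{-H}$ for all $\xi>0$. Therefore
\[
\|A\MD S_u\|^2=\int_0^\omega2\xi\,\|\Pi_\xi\MD S_u\|^2\dd\xi\le Cr^2\omega^{2-2H},
\qquad\text{so}\qquad \eps\|A\MD S_u\|\le CK^{H-1}.
\]
Let $\psi$ be smooth and nondecreasing, equal to $0$ below $a$ and to $1$ above $a+\eta$, with $\psi'\le2/\eta$. Use Eq.~\eqref{eq:rotation} with $\Xi=\psi(S_0)$, $\Theta=S_s-S_0$ and $t=\eps s$. We obtain
\begin{align*}
\E|\psi(S_s)-\psi(S_0)|^2&\le\frac2\eta\,\E\big[(S_s-S_0)(\psi(S_s)-\psi(S_0))\big]\\
&\le C\eta^{-2}K^{H-1}\int_0^s\E\big[\mathbf 1_{\{S_u>a\}}\|\MD(S_s-S_0)\|\big]\dd u\\
&\le C\eta^{-2}K^{H-1}s^{1+H}\,\Pb(S_0>a)^{1-1/r^2}.
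\end{align*}
The last line uses H\"older's inequality and $\|\MD(S_s-S_0)\|_*\le\|\MD(Y_s-Y_0)\|_*\le Cs^H$. For $x\ge0$ we have $x^{1-1/r^2}\le e^2(x+p^2)$. Since $1+H>1$, the series in Eq.~\eqref{eq:chain} converges for $\psi(S)$ with $q=2$. The event in the lemma forces $\max_{s\le T}|\psi(S_s)-\psi(S_0)|\ge1/2$, so Chebyshev's inequality finishes the proof.
\end{proof}

From now on, limits are taken along a sequence of systems with $p\to0$.

\begin{lemma}\label{lem:mixture}
There are a subsequence and a probability measure $\pi$ on $[c,C]$ such that, locally uniformly and for every $K\in\mathbb N$,
\begin{equation}\label{eq:mixture}
\nu(Y_0>y)\to\int e^{-\beta y}\pi(\dd\beta),\qquad
\nu(S_0>a)\to\int e^{-\beta a-\beta^2v_K/2}\pi(\dd\beta),
\end{equation}
where $v_K=a_HK^{2H}/H$. Along this subsequence,
\begin{equation}\label{eq:lambda}
\frac{\eps\Lambda}{p}\to\lambda(0),\qquad\text{where}\quad
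\lambda(y)=\mathcal H_{2H}\int\Big(\frac{\beta^2}2\Big)^{1/(2H)}e^{-\beta y}\pi(\dd\beta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi(y)=\nu(Y_0>y)$, $m(a)=\nu(S_0>a)$ and $\tilde\varphi(y)=\nu(S_0+G_0>y)=\E\,m(y-G_0)$. By (G2), $m(a)\le2\varphi(a-C_K)$. Thus Eq.~\eqref{eq:tails} gives
\begin{equation}\label{eq:dom}
m(a)\le C_K\big(e^{-ca}+e^{-Ca}\big).
\end{equation}
By Eq.~\eqref{eq:spec}, $\operatorname{Var}G_0\to v_K$. So each derivative of the Gaussian convolution $\tilde\varphi$ obeys a bound of the same form. Lemma~\ref{lem:linear} then gives, for every fixed $y_0$,
\begin{equation}\label{eq:close}
\sup_{y\ge y_0}|\varphi(y)-\tilde\varphi(y)|=O(r^{-\gamma}).
\end{equation}

By Helly's theorem and a diagonal argument, we may assume that $m$ converges almost everywhere to a function $m_K$, for each $K$. Then $\tilde\varphi$ converges to $\varphi_\infty=m_K*\mathcal N(0,v_K)$, with all derivatives, locally uniformly and in $L^1(y_0,\infty)$. By Eq.~\eqref{eq:close}, $\varphi_\infty$ is also the limit of $\varphi$. Hence it does not depend on $K$, and $\varphi_\infty(0)=1$. Now
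\[
e^{y^2/(2v_K)}\varphi_\infty(y)=\int e^{ay/v_K}m_K(a)\,\mathcal N(0,v_K)(\dd a)
\]
is the moment generating function of a probability measure. Let $K\to\infty$. The continuity theorem for such functions gives $\varphi_\infty(y)=\int e^{-\beta y}\pi(\dd\beta)$ for a probability measure $\pi$. Eq.~\eqref{eq:tails} confines $\pi$ to $[c,C]$. By uniqueness of Laplace transforms, the last display also identifies $m_K$ as in Eq.~\eqref{eq:mixture}. Since $m$ is monotone and $m_K$ is continuous, the convergence is locally uniform.

For Eq.~\eqref{eq:lambda}, take $K=1$ and $\eta=1/\log r$. We have $\eps p^{-1}\Delta_hF=\Delta_\eta[F(\cdot/r)/p]$. The functions $F(\cdot/r)/p$ and $\varphi$ agree on $[0,c_0r^2)$, and both are at most $e^{-cr^2}$ beyond it. The binomial coefficients are absolutely summable, so $|\Delta_\eta u|\le C\eta^{-1/H}\sup|u|$. By Eq.~\eqref{eq:close}, we may therefore replace $F(\cdot/r)/p$ by $\tilde\varphi$.

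Next, let $u$ be $\tilde\varphi-\varphi_\infty$ times a fixed smooth cutoff that equals $1$ on $[0,\infty)$ and $0$ below $-1$. All derivatives of $u$ tend to zero in $L^1$. Fourier inversion and $|1-e^{i\xi\eta}|\le\eta|\xi|$ give $|\Delta_\eta u|\le\int|\xi|^{1/H}|\hat u(\xi)|\dd\xi\to0$. Finally,
\[
\Delta_\eta\varphi_\infty=\int\Big(\frac{1-e^{-\beta\eta}}{\eta}\Big)^{1/H}\pi(\dd\beta)\to\int\beta^{1/H}\pi(\dd\beta).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:local}
Along the subsequence of Lemma~\ref{lem:mixture}, for every $y\in\R$ and every nonempty compact $I\subset[0,\infty)$,
\[
\nu\Big(\max_IY>y\Big)\to\Psi_y(I):=\int e^{-\beta y}\,\E\exp\max_{s\in I}\Big(\beta B^1_s-\frac{\beta^2}2s^{2H}\Big)\,\pi(\dd\beta).
\]
Moreover, $\Psi_y([0,T])/T\to\lambda(y)$ as $T\to\infty$.
\end{proposition}

\begin{proof}
Let $I\subset[0,T]$ and $M=\max_IG$. The process $G$ converges in law in $C[0,T]$ to the process $G^K$ whose spectral density is Eq.~\eqref{eq:spec} with $\eps=0$. The increments of all these processes have variance at most $|s-u|^{2H}$. So their oscillations have uniformly Gaussian tails. By Eqs.~\eqref{eq:mixture} and \eqref{eq:dom},
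\[
\E\,m(y-M)\to\Psi^K_y:=\int e^{-\beta y}\,\E\exp\Big(\beta\max_IG^K-\frac{\beta^2v_K}2\Big)\pi(\dd\beta).
\]
Tilting by $\exp(\beta G^K_0-\beta^2v_K/2)$ turns the inner expectation into
\[
\E\exp\max_{s\in I}\Big(\beta(G^K_s-G^K_0)-\frac{\beta^2}2\operatorname{Var}(G^K_s-G^K_0)\Big).
\]
As $K\to\infty$, the process $G^K-G^K_0$ converges in law to $B^1$. Hence $\Psi^K_y\to\Psi_y(I)$.

Fix $\eta>0$. Since $M$ is independent of $S$, we can apply Lemma~\ref{lem:freeze} conditionally on $M$. Together with Lemma~\ref{lem:linear}, this gives
\begin{align*}
\limsup\nu\Big(\max_IY>y+2\eta\Big)&\le\limsup\nu\Big(\max_{[0,T]}S+M>y+\eta\Big)\le(1+\delta_K)\Psi^K_y,\\
\liminf\nu\Big(\max_IY>y-2\eta\Big)&\ge\liminf\nu\Big(\min_{[0,T]}S+M>y-\eta\Big)\ge\Psi^K_y-\delta_K\Psi^K_{y-\eta}.
\end{align*}
Let $K\to\infty$, so that $\delta_K\to0$. The resulting bounds hold for all $y$ and $\eta$, and $\Psi_y(I)$ is continuous in $y$. This proves the first claim. The second follows from the definition of $\mathcal H_{2H}$ after the time change $t=(\beta^2/2)^{1/(2H)}s$, uniformly for $\beta\in[c,C]$.
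\end{proof}

\section{Mean first exit time in arbitrary dimension}\label{sec:main}

For $x\in D$, let $X^x$ solve Eq.~\eqref{eq:sde} with $X^x_0=x$, and let $\tau^x$ be its exit time from $D$.

\begin{theorem}\label{thm:main}
Fix $H\in(0,1)$ and $\kappa\ge1$. Consider any sequence of systems satisfying (A1) and (A2) for which $p\to0$. All of $d,\theta,\sigma,L,b,D$ may vary along the sequence. Let $\Lambda$ be given by Eq.~\eqref{eq:Lambda}.
\begin{enumerate}
\item[(a)] For the stationary solution and every $u>0$,
\[
\Pb(\Lambda\tau>u)\to e^{-u}\qquad\text{and}\qquad\Lambda\,\E\tau\to1 .
\]
Moreover, $\Lambda/\big(\theta p\,(\log\frac1p)^{1/(2H)}\big)$ eventually lies between two positive constants that depend only on $H$ and $\kappa$.
\item[(b)] If there are numbers $\beta_*>0$ such that $F(y/\beta_*)/p\to e^{-y}$ for all $y\ge0$, then
\[
\Lambda\sim\mathcal H_{2H}\big(\sigma^2\beta_*^2/2\big)^{1/(2H)}\,p .
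\]
\item[(c)] Put $t_*=\theta^{-1}\log^2(L\theta^H/\sigma)$, and assume that $\Lambda t_*\to0$. Then, for any initial points $x\in D$ and every $u>0$,
\[
\Pb(\Lambda\tau^x>u)-e^{-u}\,\Pb(\tau^x>t_*)\to0\qquad\text{and}\qquad\Lambda\,\E\tau^x-\Pb(\tau^x>t_*)\to0 .
\]
\end{enumerate}
\end{theorem}

Since the sequence is arbitrary, the convergence in (a) is uniform over all systems as $p\to0$.

\begin{remark}[Relation to prior work]\label{rmk:prior}
For $H=1/2$, fixed $d$ and $\sigma\to0$, \citet{nectoux} and \citet{lmn} allow non-convex wells and give error terms, which we do not. They require a smooth potential or a smooth orthogonal decomposition of $b$. Small-noise formulas that are uniform over Galerkin approximations of gradient SPDEs were proved by \citet{bg}. For linear drifts in fixed dimension, formulas of type (b) go back to \citet{pickands} and \citet{piterbarg}. To our knowledge, Theorem~\ref{thm:main} is new for nonlinear drifts at fixed noise as $d\to\infty$, even for $H=1/2$, and so is the general expression \eqref{eq:Lambda}.

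Several ingredients are classical. The blocking and double-sum arguments below come from Pickands' method; see \citet{albin} for non-Gaussian versions. Lemma~\ref{lem:sens} uses the usual pullback construction \citep{gkn}. Eq.~\eqref{eq:push} is modeled on dimension-free Harnack inequalities \citep{atw}. Eq.~\eqref{eq:rotation} is the standard formula for the generator of a second-quantized group. The mixture in Lemma~\ref{lem:mixture} is an instance of the representation of positive ancient solutions of the heat equation by \citet{widder}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every subsequence has a further subsequence as in Lemma~\ref{lem:mixture}, so it suffices to argue along such a subsequence. We first pass from bounded time windows to long blocks. We then make the blocks independent, prove uniform integrability, and deduce the three assertions. Put $N=e^{2r}$ and $N'=e^r$.

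\emph{First step: long blocks.} We claim that
\begin{equation}\label{eq:block}
N^{-1}\nu\Big(\max_{[0,N]}Y>y\Big)\to\lambda(y).
\end{equation}
By a union bound, the upper limit is at most $\Psi_y([0,T])/T$ for every $T$, and hence at most $\lambda(y)$.

For the lower bound, let $\Gamma=n^{-1}\mathbb Z$ and $e_n=\Psi_y([0,1])-\Psi_y(\Gamma\cap[0,1])$. By dominated convergence, $e_n\to0$ as $n\to\infty$. By Proposition~\ref{prop:local}, $e_n$ is the limiting $\nu$-measure of the event that the grid misses an exceedance in a unit interval. For an integer $T$ and $I=\Gamma\cap[0,T]$, stationarity thus gives $\Psi_y(I)\ge\Psi_y([0,T])-Te_n$.

Apply Bonferroni's inequality to the sets $I+j(T+1)$ contained in $[0,N]$. By Eq.~\eqref{eq:two}, the pair terms contribute for each $j$ at most
\[
\sum_{s\in I}\ \sum_{u\in\Gamma\cap(T,N]}\nu(Y_s>y,Y_u>y)\le C_y\sum_{k\ge1}k\,e^{-c(k/n)^{2H}}+O\big(Ne^{-cr^2}\big)\le C_{y,n}+o(1).
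\]
The lower limit in Eq.~\eqref{eq:block} is therefore at least $(\Psi_y([0,T])-Te_n-C_{y,n})/(T+1)$. Let $T\to\infty$ and then $n\to\infty$.

\emph{Second step: independence.} We claim that, for $u>0$, $y\in\R$ and any events $E$ determined by the noise on $(-\infty,0]$,
\begin{equation}\label{eq:poisson}
\Pb\Big(E,\ \max_{[0,u/p]}Y\le y\Big)-\Pb(E)\,e^{-u\lambda(y)}\to0 .
\end{equation}
Cut $[0,\infty)$ into consecutive intervals $I_1,I_2,\dots$ of length $N'+N$. Let $M_j$ be the maximum of $Y$ over the final part of $I_j$ of length $N$. Let $\tilde M_j$ be its conditional expectation given the noise on $\eps I_j$. The $\tilde M_j$ are i.i.d.\ and independent of $E$. The variable $M_j$ does not depend on later noise. By Lemma~\ref{lem:sens}(c), it is $Cr(\eps N')^{H-1}$-Lipschitz along earlier noise. For fixed $\eta>0$ and large $r$, (G2) gives
\begin{equation}\label{eq:memory}
\Pb(|M_j-\tilde M_j|>\eta)\le2\exp\big(-c\eta^2r^{-2}(\eps N')^{2-2H}\big)\le p^{13}.
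\end{equation}
Let $J=\lfloor u/(p(N+N'))\rfloor$. By Eqs.~\eqref{eq:block} and \eqref{eq:memory}, $\Pb(E,\max_{j\le J}M_j\le y)$ lies, up to $o(1)$, between the two numbers $\Pb(E)e^{-u\lambda(y\pm2\eta)}$. The rest of $[0,u/p]$ is covered by $o(1/p)$ unit intervals, and each contains an exceedance with probability $O(p)$. Letting $\eta\to0$ proves Eq.~\eqref{eq:poisson}.

\emph{Third step: uniform integrability.} We show that, for large $r$ and all $u\ge1$,
\begin{equation}\label{eq:ui}
\Pb\Big(\max_{[0,u/p]}Y\le1\Big)\le Cu^{-3}.
\end{equation}
Eqs.~\eqref{eq:block} and \eqref{eq:memory} give $\Pb(\tilde M_1>2)\ge cNp$. For $u\le p^{-3}$ we have $J\le p^{-4}$, so the left side is at most $e^{-cu}+p^9\le Cu^{-3}$.

For $u>p^{-3}$ we need longer gaps. Take the points $s_j=j\sqrt u/p$ with $1\le j\le\sqrt u$. Let $\tilde Y_j$ be the conditional expectation of $Y_{s_j}$ given the noise on $[\eps s_{j-1},\eps s_j]$. This interval has length at least $\sqrt u$, and $r^2\le\log u$. As before,
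\[
\Pb(|Y_{s_j}-\tilde Y_j|>1)\le2\exp(-cu^{1-H}/\log u)\le u^{-4}.
\]
The $\tilde Y_j$ are i.i.d., and $\Pb(\tilde Y_j>2)\ge\Pb(Y_0>3)-u^{-4}\ge cp$. Since $p\sqrt u\ge u^{1/6}$, the left side of Eq.~\eqref{eq:ui} is at most $\exp(-cu^{1/6})+u^{-7/2}$.

\emph{Fourth step: assertions (a) and (b).} For every $\eta>0$,
\[
\Big\{\max_{[0,u/p]}Y\le-\eta\Big\}\subset\{\tau>u\eps/p\}\subset\Big\{\max_{[0,u/p]}Y\le0\Big\}.
\]
By Eq.~\eqref{eq:poisson} and continuity of $\lambda$, the variable $p\tau/\eps$ converges in law to an exponential variable of rate $\lambda(0)$. By Eq.~\eqref{eq:ui}, its mean converges too. Eq.~\eqref{eq:lambda} and $\operatorname{supp}\pi\subset[c,C]$ now give (a).

Under the hypothesis of (b), Eq.~\eqref{eq:mixture} forces $\beta_*/r$ to converge, because the limit function there is strictly decreasing. It also forces $\pi$ to be the point mass at the limit. So (b) follows from Eq.~\eqref{eq:lambda}.

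\emph{Fifth step: assertion (c).} Drive $X^x$ and $X$ by the same noise. By (A1), $|X^x_t-X_t|\le\kappa e^{-t}|x-X_0|$. Lemma~\ref{lem:normal} and its proof give $r\,\E|x-X_0|\le CL^2$, so
\begin{equation}\label{eq:sync}
\Pb\Big(\sup_{t\ge t'}r|X^x_t-X_t|>\eta\Big)\le CL^2e^{-t'}/\eta .
\end{equation}
This tends to zero for $t'=t_*=\log^2L$, since $L\ge cr\to\infty$. Apply Eq.~\eqref{eq:poisson}, shifted by the time $t_*$, to $E=\{\tau^x>t_*\}$ at the levels $\pm2\eta$, and let $\eta\to0$. As $\Lambda t_*\to0$, this proves the first limit in (c).

Eventually $\eps/p\ge t_*$. For $u\ge1$, Eq.~\eqref{eq:ui} on $[u/p,2u/p]$ and Eq.~\eqref{eq:sync} then give
\[
\Pb(\tau^x>2u\eps/p)\le Cu^{-3}+CL^2e^{-ut_*}\le Cu^{-3}.
\]
The second limit follows from the first by dominated convergence.
\end{proof}

\subsection{Scaling for $d\to\infty$}

For Brownian noise and a Gibbs stationary law, the rate becomes a surface integral. The next corollary allows any relation between $d$ and $\sigma$. It covers $b=-\nabla V$ as well as non-reversible drifts with the same stationary law.

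\begin{corollary}\label{cor:langevin}
In the setting of Theorem~\ref{thm:main}, let $H=1/2$ and $D=B_L(0)$. Suppose that $\mu$ has a density $\varrho\propto e^{-2V/\sigma^2}$, with $V\in C^2$ and $\|\nabla^2V\|\le\kappa\theta$. Then
\begin{equation}\label{eq:langevin}
\frac1{\E\tau}\sim\int_{|x|=L}\Big(\partial_nV(x)-\frac{\sigma^2(d-1)}{2L}\Big)\varrho(x)\,\dd S(x).
\end{equation}
\end{corollary}

\begin{proof}
For a unit vector $\xi$, put $w_\xi(z)=z^{d-1}\varrho(z\xi)$. Since $L\ge c\sqrt d$, we have $|(\log w_\xi)''|\le C$ for $z\ge L/2$. On compact sets, the $\nu$-density of $Y_0$ is therefore $(1+O(r^{-2}))Q(y)$, where
\[
Q(y)=\frac1{pr}\int_{|\xi|=1}w_\xi(L)\exp\Big(\frac yr(\log w_\xi)'(L)\Big)\dd S(\xi).
\]
The function $Q$ is nonnegative and convex. By Eq.~\eqref{eq:mixture}, its integrals over bounded intervals converge to those of $\int\beta e^{-\beta y}\pi(\dd\beta)$. Convexity upgrades this to locally uniform convergence, and to convergence of the derivatives. So $-Q'(0)\to\int\beta^2\pi(\dd\beta)$. Eq.~\eqref{eq:lambda} now gives $\Lambda\sim-\frac12\int w_\xi'(L)\,\dd S(\xi)$, which is the right side of Eq.~\eqref{eq:langevin}.
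\end{proof}

Without the term $\sigma^2(d-1)/(2L)$, Eq.~\eqref{eq:langevin} is the small-noise formula of \citet{ms} and \citet{nectoux}. When $L$ is of order $\sigma\sqrt{d/\theta}$, that term is of leading order.

We now return to the process of \citet{kersting}, with any Hurst index. Let $b(x)=-\theta x$, with $\theta$ and $\sigma$ fixed, and let $v(t)$ be the variance of one coordinate of $X^0_t$. Put
\[
v_\infty=\lim_{t\to\infty}v(t)=\tfrac12\sigma^2\theta^{-2H}\Gamma(2H+1),\qquad \rho_H=\sup_{t\ge0}v(t)/v_\infty .
\]

\begin{corollary}\label{cor:fou}
Let $D=B_L(0)$ with $L^2=\rho\,v_\infty d$ for a fixed $\rho>0$, and let $d\to\infty$. If $\rho<\rho_H$, then $\Pb(\tau^0\le t)\to1$ for some fixed $t$. If $\rho>\rho_H$, then
\[
\E\tau^0\sim\frac{(\rho-1)\sqrt{\pi d}}{\theta\,\mathcal H_{2H}}\left(\frac{\rho\,\Gamma(2H+1)}{(\rho-1)^2\,d}\right)^{1/(2H)}\exp\Big(\frac d2(\rho-1-\log\rho)\Big).
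\]
Furthermore, $\rho_H=1$ for $H\ge1/2$, and $\rho_H>1$ for $H<1/2$.
\end{corollary}

\begin{proof}
If $\rho<\rho_H$, choose $t$ with $v(t)>\rho v_\infty$ and apply the law of large numbers to $|X^0_t|^2$.

Let $\rho>\rho_H\ge1$. The density of $|X_0|$ is proportional to $z^{d-1}e^{-z^2/(2v_\infty)}$. Its logarithm is concave, has bounded second derivative on $[L,\infty)$, and has slope $-\beta_*$ at $L$, where $\beta_*\sim(\rho-1)\sqrt{d/(\rho v_\infty)}$. So Theorem~\ref{thm:main}(b) applies, and Stirling's formula gives
\[
p\sim\frac{e^{-d(\rho-1-\log\rho)/2}}{(\rho-1)\sqrt{\pi d}} .
\]
As $t_*=O(\log^2d)$, it remains by Theorem~\ref{thm:main}(c) to show that $\Pb(\tau^0\le t_*)\to0$. We have $X^0_t=Z_t-e^{-t}Z_0$. Over an interval of length $\eta\le1$, the maximum of $|X^0|$ is $C$-Lipschitz. By Eq.~\eqref{eq:chain}, its mean is at most $(\sqrt{\rho_Hv_\infty}+C\eta^H)\sqrt d$. For small fixed $\eta$, (G2) shows that it reaches $L$ with probability exponentially small in $d$. A union bound over $[0,t_*]$ completes the argument.

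For $H\ge1/2$, the increments of $B$ are nonnegatively correlated, so $v(t)=\operatorname{Var}\int_0^te^{-s}\dd B^1_s$ increases. For $H<1/2$, we use
\[
v(t)=v_\infty(1+e^{-2t})-2e^{-t}\operatorname{cov}(Z^1_t,Z^1_0).
\]
The covariance is equivalent to $H(2H-1)t^{2H-2}<0$ as $t\to\infty$ \citep[Theorem 2.3]{ckm}. Hence $v(t)>v_\infty$ for large $t$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Why does a derivative of order $1/H$ appear?} Here is the intuition. If $F(y)\approx pe^{-\beta y}$, an excursion outside $D$ has height about $1/\beta$. The noise covers this distance in a time of order $(\sigma\beta)^{-1/H}$. The process spends a fraction $p$ of its time outside, so excursions occur at a rate of order $p(\sigma\beta)^{1/H}$. Different parts of the boundary can have different slopes $\beta$. By Lemma~\ref{lem:mixture}, $F$ is always close to a mixture of exponentials, and the fractional derivative multiplies each component by its own $\beta^{1/H}$. We never need to know where the exit takes place, or along which path.

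\paragraph{In which sense does the drift not matter?} For the OUP in a fixed ball, \citet{kersting} show that the drift disappears from the MFET. In a trapping domain it enters through $\mu$, and only through $\mu$. Two drifts satisfying (A1), with the same noise and the same stationary law, have equivalent MFETs from stationarity as $p\to0$. From a fixed initial point, the dynamics also enter through the probability of surviving the relaxation phase. Corollary~\ref{cor:fou} shows that this factor cannot be dropped. With anticorrelated noise and $1<\rho<\rho_H$, a particle started at the minimum leaves in bounded time, while the stationary particle stays exponentially long.

\paragraph{What do the assumptions cover?} An invertible noise matrix $\Sigma$ of bounded condition number is handled by passing to $\Sigma^{-1}X$, which preserves (A1) and (A2) with a larger $\kappa$. The domain need not be convex, and the drift need not point inward on its boundary. The theorem does not cover escape across a saddle, multiplicative noise, domains with corners, or condition numbers that grow without bound. It also gives no rate of convergence. Finally, for nonlinear $b$ and $H\ne1/2$ the law $\mu$ is rarely explicit, so there the theorem reduces the exit problem to a one-time tail without evaluating that tail.

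\section{Conclusion}\label{sec:conclusion}

Under (A1) and (A2), Theorem~\ref{thm:main} gives the law and the mean of the stationary exit time as soon as the stationary mass outside the domain is small. One formula covers weak noise, high dimension and all regimes between them, for each Hurst index. Corollary~\ref{cor:langevin} turns it into a dimension-uniform Kramers formula for Langevin dynamics in a ball. Corollary~\ref{cor:fou} shows how large a ball must be to trap a high-dimensional fractional OUP started at its center, and how long the process then stays.

\end{document}
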